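# Negative Mixture Models with Few Components: Simulation and Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Squared negative mixture models (NMMs) can be exponentially smaller than monotonic probabilistic circuits (PCs), but the known shallow examples have a number of components that grows with the number of variables. We ask what is gained with only a few fully factorized components. We show that two components gain at most a polynomial: whatever their real parameters, the squared mixture is *exactly* a hidden Markov model of polynomial size. More generally, for $K$ components evenly spaced in a one-parameter exponential family over $n\ge K$ discrete variables, the worst-case cost of removing the negative parameters is $N^{\Theta(\log K)}$, where $N$ is the number of parameters of one component. The lower bound holds for all smooth and decomposable monotonic PCs. The restriction to one parameter is necessary, as three general components can force exponential size.

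## 1 INTRODUCTION

Squaring lets a mixture subtract components while remaining non-negative [Loconte et al., 2023]. Given variables $\mathbf X=(X_1,\dots,X_n)$ with finite domains, a squared NMM with $K$ fully factorized components is the function $c^2$, where

$$c(\mathbf x)=\sum_{k=1}^K\theta_k c_k(\mathbf x),\qquad c_k(\mathbf x)=\prod_{i=1}^n c_{k,i}(x_i),\qquad \theta_k,\ c_{k,i}(x_i)\in\mathbb R. \tag{1}$$

We write $N$ for the sum of the domain sizes.

Loconte et al. [2023] motivate these models with a ring-shaped density fitted by just two components. Their exponential separation from monotonic PCs, however, uses $\Theta(n)$ components. So do its extensions to unstructured circuits [Cavalar et al., 2025, Gonçalves and Zuidberg Dos Martires, 2026]. This leaves a question between the picture and the theorem: *can the subtraction in a mixture with very few components be traded for depth?*

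In this paper, we show that it can for two components (Section 2). We then find the price of the trade for evenly spaced components on a line, and show that it can be exponential off a line (Section 3).

| Components | Worst-case size of a monotonic PC | Reference |
|---|---|---|
| any two | $N^{O(1)}$ | Theorem 2.1 |
| $K\le n$, evenly spaced on a line | $N^{\Theta(\log K)}$ | Theorems 3.1 and 3.2 |
| any three, Boolean variables | $2^{\Theta(n)}$ | Proposition 3.3 |

## 2 TWO COMPONENTS AS HIDDEN MARKOV MODELS

Our simulations produce monotonic models of a simple kind.

**Definition 2.1** (Width). The *width* $w(F)$ of a function $F\ge0$ is the least $W$ such that $F(\mathbf x)=\mathbf u^\top\mathbf A_1(x_1)\cdots\mathbf A_n(x_n)\mathbf v$, with non-negative vectors and non-negative $W\times W$ matrices.

Such a representation is an unnormalized, time-inhomogeneous hidden Markov model (HMM). Our bounds hold for every variable order. Bracketing the matrix product therefore gives a structured-decomposable monotonic PC of size $O(nW^3)$ on any prescribed binary tree over the variables.

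**Theorem 2.1.** Every squared NMM with two components has width $O(n^3N^2\log N)$.

The bound does not depend on the magnitude or precision of the parameters. The HMM reproduces every zero and every near-cancellation exactly, although the ratio of the components can take exponentially many values. We prove it in Appendix B.1. The idea is to track the log-ratio approximately, modulo one scale at a time, and to arrange the contributions of the scales into a telescoping sum with non-negative terms.

**Depth and finite domains are needed.** For even $n$, consider $(2^{\sum_i x_i}-2^{n/2})^2$ over Boolean variables. Each component of an equivalent shallow monotonic mixture is supported on a subcube that avoids Hamming weight $n/2$. Such a subcube has at most one point of weight $n/2+1$, so $\binom n{n/2+1}$ components are needed. Moreover, for two variables with $q$ values each, $(\alpha_{x_1}-\alpha_{x_2})^2$ can have width at least $2\sqrt q-2$ [Shitov, 2016].

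**One step beyond determinism.** Loconte et al. [2023] observe that squaring a deterministic circuit gains nothing. Adding one non-deterministic subtraction between two copies of it gains at most a polynomial.

**Corollary 2.2.** Let $c_1,c_2$ be obtained from one smooth, decomposable circuit by two real choices of its sum parameters. Suppose that, for each assignment, at most one parse tree has all its input units non-zero. Then $(c_1-c_2)^2$ has a monotonic PC of size $|c_1|^{O(1)}$.

This covers, for instance, two Markov chains, or two Bayesian networks on the same tree.

## 3 MANY COMPONENTS ON A LINE

The natural parameters of two positive components always lie on a line. We now place more components on that line.

**Definition 3.1** (Geometric NMM). The mixture in Eq. (1) is *geometric* if $c_k=c_1\rho^{k-1}$ for a positive, fully factorized function $\rho$.

Evenly spaced tempering ladders between two positive factorized distributions have this form.

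**Theorem 3.1.** Every squared geometric NMM with $K\ge2$ components has width $(NK)^{O(\log K)}$. The same holds for $p(\rho)$, where $\rho$ is positive and fully factorized and $p$ is any polynomial of degree at most $2K$ that is non-negative on $(0,\infty)$.

Factoring $p$ and multiplying the HMMs of Theorem 2.1 would only give $N^{O(K)}$. In Appendix B.2 we instead remove a constant fraction of the roots at polynomial cost.

**Succinctness result.** The logarithm in the exponent is necessary, even for monotonic PCs that are not structured-decomposable.

**Theorem 3.2.** For all sufficiently large $n$ and all $16\le K\le n$, there is a squared geometric NMM with $K$ components and $N\le n^2$ for which every monotonic PC has size at least $n^{(\log_2K)/100-3}$.

Intuitively, the circuit must watch $\Omega(\log K)$ scales at once, and each costs a factor $n^{\Omega(1)}$ (Appendix B.3). Every PC over $n$ variables has size $\Omega(n)$, so the two theorems give the worst case $N^{\Theta(\log K)}$ for $2\le K\le n$.

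**Leaving the line.** With three general components, cancellation takes place along a curve in the plane of log-ratios. Its curvature rules out any similar simulation (Appendix B.4).

**Proposition 3.3.** There is $\varepsilon>0$ such that, for all large $n$, some NMM $c$ with three positive components over $n$ Boolean variables has the following property. Every monotonic PC computing a function $F$ with $c^2\le F\le2^{\varepsilon n}c^2$ has size at least $2^{\varepsilon n}$.

## 4 CONCLUSIONS

Depth replaces subtraction at polynomial cost for two components, and at quasi-polynomial cost for geometric mixtures. The exponents in our constructions are too large for practical use. We leave open whether Theorem 3.1 holds for arbitrarily spaced collinear components, and whether Theorem 3.2 holds over Boolean variables. Our lower bounds concern exact or multiplicative representation, and make no claim about total variation distance.

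## A CIRCUITS

A circuit is a computational graph of univariate input units, products and weighted sums. Its size $|c|$ is its number of edges. It is *smooth* if the inputs of each sum have equal scopes, and *decomposable* if those of each product have disjoint scopes. A *monotonic PC* is a smooth, decomposable circuit with non-negative inputs and weights.

A *parse tree* starts at the output and follows one input of each sum and all inputs of each product. Its value is the product of its weights and input units. The circuit computes the sum of these values.

A *statistic* is a function $s(\mathbf x)=\sum_i s_i(x_i)$, and the $N$ numbers $s_i(x_i)$ are its *coefficients*. For a set $\Omega$ of assignments, $w_\Omega(F)$ is the least width of a function that agrees with $F$ on $\Omega$. We use the following facts freely.

**Proposition A.1.** Both $w$ and $w_\Omega$ have these properties.

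1. They are subadditive and submultiplicative.
2. Non-negative fully factorized functions, such as $e^{s}$, have width at most 1.
3. If a statistic $\sigma$ has integer coefficients, every non-negative function of $\sigma\bmod L$ has width at most $L$.
4. A non-negative combination of functions of width at most $W$, all in one $D$-dimensional space, has width at most $DW$.

*Proof.* Use direct sums and Kronecker products for (1), scalars for (2), cyclic shifts for (3), and Carathéodory's theorem for (4). □

## B PROOFS

### B.1 POLYNOMIAL SIMULATION

Throughout this section, $\phi(t)=\prod_{j=1}^m\sinh(t-z_j)$ with real roots $z_j$. We first treat a statistic confined to a known interval.

**Lemma B.1.** Let $s$ be a statistic with all values in $[a,b]$.

(i) If all $z_j\le a$, then $w(\phi(s)-\phi(a))\le2(m+1)$.

(ii) For any roots, $w\big(\prod_j\sinh(|a-z_j|+b-a)-\phi(s)\big)\le3(m+1)$.

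Applying (i) to $-s$ handles roots that are all at least $b$.

*Proof.* Write $s-a=\sum_i\delta_i(x_i)$ with $0\le\delta_i\le\bar\delta_i$, for constants $\bar\delta_i$ summing to $b-a$. The vector $\mathbf v(y)=(\sinh^ky\cosh^{m-k}y)_{k=0}^m$ satisfies $\mathbf v'=\mathbf G\mathbf v$ for a non-negative matrix $\mathbf G$. Hence $\mathbf v(s-a)=\prod_ie^{\delta_i\mathbf G}\,\mathbf v(0)$, and $\mathbf I\le e^{\delta_i\mathbf G}\le e^{\bar\delta_i\mathbf G}$ entrywise.

By the addition formula, $\phi(a+y)=\mathbf u^\top\mathbf v(y)$ and $\prod_j\sinh(|a-z_j|+y)=\bar{\mathbf u}^\top\mathbf v(y)$, where $|\mathbf u|\le\bar{\mathbf u}$. Also, whenever $0\le\mathbf B_i\le\mathbf A_i$, the difference $\prod_i\mathbf A_i-\prod_i\mathbf B_i$ is the upper right block of

$$\prod_i\begin{pmatrix}\mathbf B_i&\mathbf A_i-\mathbf B_i\\0&\mathbf A_i\end{pmatrix}.$$

For (i) we have $\mathbf u=\bar{\mathbf u}$, and we take $\mathbf B_i=\mathbf I$ and $\mathbf A_i=e^{\delta_i\mathbf G}$. For (ii), the function equals

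$$\bar{\mathbf u}^\top(\mathbf v(b-a)-\mathbf v(s-a))+(\bar{\mathbf u}-\mathbf u)^\top\mathbf v(s-a),$$

and we take $\mathbf B_i=e^{\delta_i\mathbf G}$ and $\mathbf A_i=e^{\bar\delta_i\mathbf G}$ for the first term. □

**Cells.** Given a statistic $s$, a modulus $T>0$ and a positive integer $L$, put $\sigma=\sum_i\lfloor Ls_i/T\rfloor$. Each integer $j\in(-L/2,L/2]$ defines a *$T$-cell* $\{\sigma\equiv j\bmod L\}$, whose indicator has width at most $L$. Its *offset* is $a=jT/L$, and its *residue* is the statistic $r=a+s-T\sigma/L$. On all assignments $r\in[a,a+nT/L]$, and on the cell $s-r\in T\mathbb Z$.

**Lemma B.2** (One cluster of roots). Let $m\ge2$ be even and let $s$ be any statistic.

(i) If all roots coincide, then $w(\phi(s))=O(mn^3N^2\log N)$.

(ii) Let $P>0$. If the roots lie in an interval of length $P/50$ and $\phi\ge0$ on $P\mathbb Z$, then the same bound holds for $w_\Omega(\phi(s))$, where $\Omega=\{s\in P\mathbb Z\}$.

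*Proof.* In case (i), set $P=0$. Translate $s$ and the roots so that $|z_j|\le P/100$. In case (ii), this replaces $P\mathbb Z$ by one of its cosets.

Fix $L=100n$ and write $h=\sinh^m$. For positive $T\ge P$, call a $T$-cell *central* if its offset has $|a|\le T/8$. Define

$$\Phi_T=\begin{cases}\phi(r)&\text{on a central cell with residue }r,\\ h(T/10)&\text{on any other cell.}\end{cases}$$

We will use the following observation:

$$s\equiv s'\ (\mathrm{mod}\ T)\ \text{ and }\ |s'|\le T/10\ \text{ everywhere}\quad\Longrightarrow\quad\Phi_T=\phi(s'). \tag{2}$$

Indeed, $|r|\le0.51T$ forces $r=s'$, and then $|a|\le0.11T$.

**Doubling the modulus.** We claim that $w(\Phi_{2T}-\Phi_T)=O(mn^3)$. Split the assignments by their $T$-cell and by whether their $2T$-cell is central. This gives $2L$ sets, with indicators of width at most $L^2$.

If the $2T$-cell is central, its residue has absolute value at most $0.27T$. It is congruent modulo $T$ to the residue $r$ of the $T$-cell, so the two are equal. Thus on each set the difference takes one of four forms.

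- If both cells are central, it is 0.
- If neither is central, it is the constant $h(T/5)-h(T/10)\ge0$.
- If only the $2T$-cell is central, it is $\phi(r)-h(T/10)$. The range of $r$ lies on one side of all roots, at distance at least $T/8-T/50>T/10$. Lemma B.1(i) gives width $O(m)$.
- If only the $T$-cell is central, it is $h(T/5)-\phi(r)$. Here $|a-z_j|+T/100\le T/8+T/50<T/5$. Lemma B.1(ii) gives width $O(m)$.

This proves the claim. Let $M$ be the largest absolute value of a coefficient of $s$. Doubling until the modulus exceeds $10nM$ and using Eq. (2), we get

$$w(\phi(s)-\Phi_T)=O\big(mn^3\log(2+nM/T)\big). \tag{3}$$

**Shrinking the coefficients.** Let $Q=20n$. Call a coefficient $\alpha$ *large* if $|\alpha|>Q^NP$, and suppose that $M>Q^{2N+1}P$.

By Dirichlet's simultaneous approximation theorem, there are integers $1\le q\le Q^N$ and $k_\alpha$ with $|q\alpha/M-k_\alpha|\le1/Q$ for all $N$ coefficients $\alpha$. Note that $|k_\alpha|\le q$. Put $T_0=M/q>Q^{N+1}P$. Let $T$ be $T_0$ rounded up to a multiple of $P$, or $T=T_0$ if $P=0$. Let $s'$ have coefficients $\alpha'=\alpha-k_\alpha T$. Then

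$$|\alpha'|\le T_0/Q+qP\le2T/Q,$$

so $|s'|\le T/10$. Eqs. (2) and (3) give $w(\phi(s)-\phi(s'))=O(mn^3N\log Q)$.

A coefficient that is not large has $k_\alpha=0$ and is unchanged. A coefficient with $|\alpha|=M$ has $|k_\alpha|=q$, so $|\alpha'|\le qP$ and it stops being large. After at most $N$ rounds we therefore reach a statistic $s^*$ with coefficients bounded by $Q^{2N+1}P$, and

$$w(\phi(s)-\phi(s^*))=O(mn^3N^2\log N).$$

In case (i), $s^*=0$ and $\phi(s^*)=0$. In case (ii), $s^*\equiv s\pmod P$, and we apply Eq. (3) to $s^*$ with $T=P$. On $\Omega$, the residue of a central cell is the unique element of the coset in $(-P/2,P/2)$, where $\phi\ge0$. So $\Phi_P$ agrees on $\Omega$ with a non-negative function of the cell, and $w_\Omega(\Phi_P)\le L$. □

*Proof of Theorem 2.1.* Write $c=\alpha+\beta$ with $\alpha,\beta$ fully factorized. Let $s$ be a statistic equal to $\frac12\log|\alpha/\beta|$ on the product set $\{\alpha\beta\ne0\}$. Then

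$$c^2=\mathbb 1\{\alpha\beta=0\}(\alpha^2+\beta^2)+4|\alpha\beta|\big(\sinh^2s+\mathbb 1\{\alpha\beta>0\}\big).$$

Both indicators have width at most 3, by tracking the sign of the running product. Now apply Lemma B.2(i). □

*Proof of Corollary 2.2.* Let $\theta,\theta'$ be the two parameter choices. List the sum edges of a parse tree in depth-first order as $e_1,\dots,e_\ell$, with $\ell\le|c_1|$. For each $\ell$, apply Theorem 2.1 to $\ell$ variables that range over the edges. Recording $\ell$ and the position in the state, we obtain non-negative matrices $\mathbf M_e$ and vectors of polynomial dimension with

$$\mathbf u^\top\mathbf M_{e_1}\cdots\mathbf M_{e_\ell}\mathbf v=\Big(\prod_i\theta_{e_i}-\prod_i\theta'_{e_i}\Big)^2\qquad\text{for all }\ell\le|c_1|.$$

Evaluate the circuit over matrices, replacing each input $l$ by $l^2\mathbf I$ and each weight $\theta_e$ by left multiplication with $\mathbf M_e$. Contract the output with $\mathbf u$ and $\mathbf v$. Written entrywise, this is a monotonic PC. It computes $(c_1-c_2)^2$ because at most one parse tree contributes to each assignment. □

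### B.2 QUASI-POLYNOMIAL SIMULATION

Let $V(d)$ be the largest width of $\prod_j\sinh^2(s-z_j)$, over all statistics $s$ and all lists of at most $d$ real roots. Thus $V(0)=1$. We will prove

$$V(d)\le(Nd)^{O(1)}\,V(\lfloor3d/4\rfloor). \tag{4}$$

We begin by showing that real roots suffice.

**Lemma B.3.** Let $p$ be a real polynomial of degree $D$ with positive leading coefficient. Then $p(e^{2t})$ is a non-negative combination of at most $D+1$ functions $e^{kt}\prod_j\sinh(t-z_j)$, each with at most $D$ factors. In each of them, the numbers $e^{2z_j}$ consist of the positive roots of $p$, with multiplicity, and of pairs $|\zeta|,|\zeta|$ for some non-real roots $\zeta$.

In particular, if $p\ge0$ on $(0,\infty)$, then $w(p(e^{2s}))\le(D+1)V(\lfloor D/2\rfloor)$.

*Proof.* Factor $p(u)$ over the reals. Expand each factor $u+a$ with $a\ge0$ into its two terms, and likewise each factor

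$$|u-\zeta|^2=(u-|\zeta|)^2+2(|\zeta|-\operatorname{Re}\zeta)u.$$

Then apply Carathéodory's theorem and the identity $e^{2t}-e^{2z}=2e^{t+z}\sinh(t-z)$. If $p\geq0$ on $(0,\infty)$, its positive roots have even multiplicity. □

Theorem 3.1 follows from Eq. (4) and Lemma B.3, since $\rho=e^{2s}$ for a statistic $s$ and $c^2=c_1^2\,p(\rho)$ for a squared polynomial $p$.

The next lemma lets a dense cluster of roots compensate for all the others.

**Lemma B.4.** Let $R>0$, $\eta=R/(2d^2)$ and $P\ge10^6d^4R$. Let $\phi(t)=\prod_{i=1}^{2d}\sinh(t-y_i)$, where:

1. the $y_i$ form $d$ pairs, each of diameter at most $\eta$;
2. more than $3d/2$ of them satisfy $|y_i|\le2R$;
3. all of them are at distance at least $2R$ from $P\mathbb Z\setminus\{0\}$.

Then for every statistic $t$, with $\Omega=\{t\in P\mathbb Z\}$,

$$w_\Omega(\phi(t)-\phi(0))\le(Nd)^{O(1)}V(\lfloor d/4\rfloor).$$

*Proof.* Call a real $\xi$ *good* if $|\xi|\ge P/200$ and $|\xi-y_i|\ge\eta$ for all $i$.

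**Good points satisfy $\phi(\xi)>|\phi(0)|$.** By condition 1, $\phi(\xi)>0$. Put $X=|\xi|\ge5000d^4R$ and

$$G=\frac{\sinh(X-2R)}{\sinh2R},\qquad H=\frac{\sinh(X+\eta)}{\sinh\eta}.$$

The ratio $|\sinh y_i|/|\sinh(\xi-y_i)|$ is at most $1/G$ for the roots in condition 2. It is at most $H$ for every root, since $\sinh(X+y)/\sinh y$ decreases in $y>0$. For $u\ge v>0$ we have

$$\max(u/v,\ e^{u-v})\le\sinh u/\sinh v\le(u/v)e^{u-v}.$$

Therefore $G^3\ge(X/4R)^{3/2}e^X>16d^2(X/4R)e^X\ge H$. It follows that $|\phi(0)|\le(H/G^3)^{d/2}\phi(\xi)<\phi(\xi)$.

**Splitting the roots.** With $u=e^{2t}$, write $\phi(t)=u^{-d}p(u)$, where $p$ has the $2d$ positive roots $e^{2y_i}$. It suffices to represent $q(u)=p(u)-\phi(0)u^d$. On a complex circle $|u|=e^{2\xi}$ with $\xi$ good,

$$|p(u)|\ge p(|u|)>|\phi(0)u^d|.$$

Choose good points $\xi_-\in[-P/100,-P/200]$ and $\xi_+\in[P/200,P/100]$. They exist because $4d\eta<P/200$. Factor $q=q_1q_2$, where $q_1$ is monic and collects the roots in the annulus $e^{2\xi_-}<|u|<e^{2\xi_+}$. By Rouché's theorem on both circles, $\deg q_1>3d/2$. Hence $\deg q_2<d/2$.

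**The factor $q_1$.** Since $q(e^{2\xi_\pm})>0$, the polynomial $q_1$ has an even number of positive roots, and one of them is $u=1$. Each product that Lemma B.3 gives for $q_1$ thus has an even number of roots, all in $[-P/100,P/100]$, and one of them is 0. Such a product is non-negative on $P\mathbb Z$. Lemma B.2(ii) gives $w_\Omega(q_1(e^{2t}))\le(Nd)^{O(1)}$.

**The factor $q_2$.** The function $q_2(e^{2\xi})$ is positive on $[\xi_-,\xi_+]$ and at all good points. So it can be non-positive only where $|\xi|\ge P/200$ and $\xi$ is within $\eta$ of some $y_i$.

Its sign changes pair up into $b\le d$ intervals $[\xi_j-\ell_j,\xi_j+\ell_j]$ on which it is non-positive. We have $\ell_j\le2d\eta=R/d$. By condition 3, each $\xi_j$ is at distance more than $R$ from $P\mathbb Z$. Put $A_j=\sinh^2(t-\xi_j)$ and $\lambda_j=\sinh^2\ell_j$. As $\sinh^2y-\sinh^2\ell=\sinh(y-\ell)\sinh(y+\ell)$, we obtain

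$$q_2(u)=u^bq_3(u)\prod_{j=1}^b(A_j-\lambda_j),$$

for a polynomial $q_3$ that is non-negative on $(0,\infty)$.

Expand the product as $\sum_U(-1)^{|U|}\lambda_UA_{U^c}$, where set subscripts denote products. For each $U$ of odd size, let $j=\max U$, and add to its term a $1/d$ share of the term of $U\setminus\{j\}$. The result is

$$\tfrac1d\,\lambda_{U\setminus\{j\}}\,A_{U^c}\,(A_j-d\lambda_j).$$

Each set of even size gives away at most $d$ shares. Consequently

$$q_2(u)=p_0(u)+\sum_{j=1}^bp_j(u)(A_j-d\lambda_j),$$

where the $p_j$ are polynomials of degree less than $d/2$ that are non-negative on $(0,\infty)$. Lemma B.3 bounds their widths by $O(d)V(\lfloor d/4\rfloor)$.

Finally, $A_j-d\lambda_j$ is a product of two hyperbolic sines whose roots are within $\sqrt d\,\ell_j\le R$ of $\xi_j$. It is therefore non-negative on $P\mathbb Z$, and Lemma B.2(ii) applies to it. □

*Proof of Eq. (4).* Let $f(t)=\prod_{j=1}^d\sinh^2(t-z_j)$. Let $R$ be the least length of a closed interval containing more than $3d/4$ of the $z_j$. After a translation, this interval is $[0,R]$. Write $f=f_{\rm in}f_{\rm out}$ according to the roots inside and outside it. Then $w(f_{\rm out}(s))\le V(\lfloor d/4\rfloor)$. If $R=0$, Lemma B.2(i) finishes the proof, so assume $R>0$.

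**Choosing a modulus.** Let $P_0=10^6d^4R$. We claim that some $P\in[P_0,2P_0]$ has every $z_j$ at distance at least $4R$ from $P\mathbb Z\setminus\{0\}$.

Fix $z_j$. An integer $k\ne0$ excludes a set of values of $P$ of length at most $8R/|k|$. The integers that exclude any value have the same sign and are within a factor 2 of each other. They thus exclude total length at most $16R$. Since $16dR<P_0$, the claim follows.

Put $\eta=R/(2d^2)$ and $L=\lceil nP/\eta\rceil=O(nd^6)$. At the cost of a factor $L^2$, it suffices to represent $f(s)$ on a single $P$-cell. Let $r$ be its residue, with values in $I=[a,b]$, where $b=a+\eta$. The statistic $t=s-r$ lies in $P\mathbb Z$ on the cell. Let $\Omega=\{t\in P\mathbb Z\}$.

**Interpolating in the residue.** We use the identity

$$\sinh(t+r-z)=\frac{\sinh(b-r)\sinh(t+a-z)+\sinh(r-a)\sinh(t+b-z)}{\sinh\eta}.$$

Applied to each factor of a product $g$ of $m\le 2d$ hyperbolic sines, it gives

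$$g(t+r)=\sum_{k=0}^m\beta_k(r)\sum_{\phi\in\mathcal F_k}\phi(t),\qquad\beta_k(r)=\frac{\sinh^k(r-a)\sinh^{m-k}(b-r)}{\sinh^m\eta}. \tag{5}$$

Here $\mathcal F_k$ lists the products obtained from $g$ by moving $k$ roots $z$ to $z-b$ and the others to $z-a$. Lemma B.1(i) gives $w(\beta_k(r))=O(d^2)$. All the $\phi$ lie in the span of the $e^{jt}$ with $|j|\le2d$, so each inner sum costs only a factor $O(d)$.

**Case 1: $I$ misses $[0,R]$.** Apply Eq. (5) to $g=f_{\rm in}$. Each $\phi$ has an even number of roots, all in $[-b,R-a]$. This interval has length $R+\eta$ and contains no multiple of $P$. Lemma B.2(ii) gives $w_\Omega(f_{\rm in}(s))\le(Nd)^{O(1)}$, and we multiply by $f_{\rm out}(s)$.

**Case 2: $I$ meets $[0,R]$.** Apply Eq. (5) to $g=f$, both at $t$ and at 0. This gives

$$f(s)=f(r)+\sum_k\beta_k(r)\sum_{\phi\in\mathcal F_k}\big(\phi(t)-\phi(0)\big).$$

Since $a,b\in[-\eta,R+\eta]$, every $\phi$ satisfies the hypotheses of Lemma B.4. This bounds the sum.

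It remains to bound $f(r)$. As $\eta<R$, the interval $I$ contains at most $3d/4$ of the $z_j$, and these contribute width at most $V(\lfloor3d/4\rfloor)$. The roots on either side of $I$ contribute a factor $O(d)$ by Lemma B.1(i). □

### B.3 QUASI-POLYNOMIAL SEPARATION

We make all products binary and let $S=O(|c|)$ be the number of units. A *$t$-box* is a set $A_1\times\dots\times A_t$ of assignments, over some partition of the variables into $t$ parts of size at least $\lfloor n/2t\rfloor$. Different boxes may use different partitions.

**Lemma B.5.** Let a monotonic PC with $S$ units compute $F$. Let $2\le t\le n/2$, let $0<\theta\le\max F$, and put $D=2+\log_2(S^t\max F/\theta)$. Then $\{F\ge\theta\}$ is covered by at most $(SD)^t$ $t$-boxes on which $F\ge\theta/(2S)^t$.

*Proof.* Let $k=\lfloor n/2t\rfloor$. In each parse tree, repeat the following $t-1$ times. Mark a lowest unit whose scope has at least $k$ unassigned variables, and assign these variables to a new part. Each such part has fewer than $2k$ variables, so at least $k$ remain for the last part.

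At most $S^t$ sequences of marked units arise. For each, let $T$ be the sum of all parse trees that contain these units. Then $T\le F\le\sum T$.

The marked units have distinct scopes, which determine how they are nested in any parse tree. Cutting at them leaves $t$ fragments that can be chosen independently. So each non-zero $T$ equals $\gamma\prod_ig_i$, where $g_i\ge0$ depends on part $i$, $\max g_i=1$, and $\gamma\le\max F$.

If $F(\mathbf x)\ge\theta$, then some $T(\mathbf x)\ge\theta/S^t$, and so each $g_i(\mathbf x)\ge\theta/(S^t\max F)$. Round $g_i(\mathbf x)$ down to a power of two $\tau_i$, for which there are at most $D$ possibilities. The box $\prod_i\{g_i\ge\tau_i\}$ contains $\mathbf x$, and on it $F\ge2^{-t}T(\mathbf x)$. □

We also use a result from additive number theory. The *Schnirelmann density* of $E\subseteq\mathbb Z_{\ge0}$ is $\delta(E)=\inf_{y\in\mathbb Z_{\ge1}}|E\cap[1,y]|/y$.

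**Theorem B.6** ([Mann, 1942]). If $0\in E\cap E'$, then $\delta(E+E')\ge\min(1,\delta(E)+\delta(E'))$.

*Proof of Theorem 3.2.* All estimates below hold for large $n$, uniformly in $K\le n$. Set

$$m=\lfloor\log_{16}K\rfloor,\quad t=\lfloor n^{1/5}\rfloor,\quad b=\lceil n^{1/4}\rceil,\quad L=2^b,\quad B=L^2.$$

**The mixture.** A value of a variable consists of a *type* $(j,k)\in\{1,\dots,m\}\times\{0,\dots,b-1\}$ and a *bit* $\epsilon$. Hence $N=2mbn\le n^2$. Such a value contributes $\epsilon2^k$ to coordinate $j$ of a vector in $\mathbb Z^m$. Let $v(\mathbf x)$ be the sum of all contributions. Let $v^*$ be its most likely value for uniform $\mathbf x$, so that $\Pr[v=v^*]\ge(nL)^{-m}$. Define

$$s=\sum_{j=1}^mB^{-j}(v_j-v_j^*),\qquad z_j=LB^{-j},\qquad\mu_j=16^{m-j},\qquad c=\prod_{j=1}^m\sinh^{\mu_j}(s-z_j).$$

With $\mu=\sum_j\mu_j<K$, the function $c$ is $e^{-\mu s}$ times a polynomial of degree $\mu$ in $e^{2s}$. It is thus a geometric NMM. Let $\theta$ be the value of $c^2$ when $v=v^*$.

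**Low assignments.** Call an assignment *low* if there is a $j$ such that $v_i=v_i^*$ for all $i<j$ and $L-t\le v_j-v_j^*\le L$. In that case $|s-z_j|\le(t+1)B^{-j}\le L^{-1/2}z_j$. The ratio $|\sinh(s-z_i)|/\sinh z_i$ is then at most 1 for $i<j$, at most $L^{-1/2}$ for $i=j$, and at most $4B^{i-j}\le L^{3(i-j)}$ for $i>j$. Since $3\sum_{k\ge1}k16^{-k}<1/4$, low assignments satisfy $c^2\le L^{-1/2}\theta$.

Suppose that a monotonic PC with $S\le n^m$ units computes $c^2$, as otherwise we are done. Then $(2S)^t<L^{1/2}$. By Lemma B.5, the event $\{v=v^*\}$ is covered by $(SD)^t$ boxes that contain no low assignment. Here $D\le n^2$, because $\max c^2\le4^\mu$ and $\theta\ge B^{-2m\mu}$.

Fix one box. Let $V_i\subset\mathbb Z^m$ be the set of summed contributions of the assignments in $A_i$. For $a\in V_i$, put

$$E_j(a)=\{a'_j-a_j:\ a'\in V_i,\ a'_{<j}=a_{<j},\ a'_j\ge a_j\}.$$

Call $a$ *$j$-rich* if $|E_j(a)\cap[0,y)|\ge4y/t$ for all integers $1\le y\le L$, and *$j$-poor* otherwise. Call it *poor* if it is $j$-poor for at least $m/2$ indices $j$.

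**Most parts are poor.** We claim that if $a^1+\dots+a^t=v^*$ with $a^i\in V_i$, then more than $t/2$ of the $a^i$ are poor.

Otherwise, by averaging, there is a $j$ for which at least $t/4$ of them are $j$-rich. For each of these, the set of integers $\{0\}\cup(E_j(a^i)+1)\cup(L,\infty)$ has Schnirelmann density at least $4/t$. By Theorem B.6, $L$ is a sum of one element from each such set. We can therefore change the $a^i$ within the $V_i$, keeping their first $j-1$ coordinates, so that coordinate $j$ of their sum grows by an amount in $[L-t,L]$. The box then contains a low assignment, a contradiction.

**Poor points are rare.** Consider a translate of $[0,L)^m$, and fix the first $j-1$ coordinates. Cover the $j$-poor values of coordinate $j$ greedily from the left, using the intervals $[a_j,a_j+y)$ that witness poorness. These intervals are disjoint and have total length at most $2L$, so there are at most $8L/t$ such values. Summing over sets of at least $m/2$ indices, poor points occupy at most a fraction

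$$\beta=2^m(8/t)^{m/2}=(32/t)^{m/2}$$

of the translate.

For uniform $\mathbf x$, a given part misses some type with probability at most $mb\exp(-\lfloor n/2t\rfloor/(mb))\le L^{-m}\le\beta$. If it misses none, condition on its types and on all bits except one of each type. Its summed contribution is then uniform on a translate of $[0,L)^m$. So this contribution is a poor point with probability at most $2\beta\le1$, and equals any given vector with probability at most $2L^{-m}$.

**Counting.** If $\mathbf x$ is in the box and $v=v^*$, then some $\lceil t/2\rceil$ parts are poor. One further part must take the value determined by all the others. The parts are independent, so summing over the boxes gives

$$(nL)^{-m}\le(SD)^t\cdot2^t(2\beta)^{t/2}\cdot2L^{-m}.$$

As $(2n^m)^{1/t}\le2$, we conclude that $S\ge(t/32)^{m/4}/(6n^2)\ge n^{m/25}/(6n^2)$. The theorem follows from $m\ge\frac14\log_2K-1$. □

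### B.4 EXPONENTIAL SEPARATION OFF THE LINE

Write $\mathrm e(y)=e^{2\pi iy}$. We use van der Corput's estimate [Graham and Kolesnik, 1991, Theorem 2.2]. If a real $C^2$ function $\psi$ satisfies $\Lambda\le|\psi''|\le C\Lambda$ on an interval of length $\ell\ge1$, then the sum of $\mathrm e(\psi(U))$ over the integers $U$ in that interval is $O_C(\ell\Lambda^{1/2}+\Lambda^{-1/2})$.

*Proof of Proposition 3.3.* Let $\delta>0$ be a small constant, and let $M$ be a prime in $[2^{\delta n},2^{\delta n+1}]$.

**Spread weights.** Draw $a_1,\dots,a_n$ independently and uniformly from $\{0,\dots,M-1\}^2$. For non-zero $\xi\in\mathbb Z_M^2$, each $\xi\cdot a_i$ is within $M/100$ of $M\mathbb Z$ with probability at most $1/40$. By Hoeffding's inequality, this happens for more than $n/8$ indices with probability at most $e^{-n/50}$. For small $\delta$, we can fix weights such that every non-zero $\xi$ has at most $n/8$ such indices.

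Now let $J$ be any set of at least $\lfloor n/4\rfloor$ variables, and let $\mathbf x$ be uniform. Every non-trivial Fourier coefficient of $\sum_{i\in J}x_ia_i\bmod M$ has modulus at most $\cos(\pi/100)^{n/9}\le M^{-2}$. So $\sum_{i\in J}x_ia_i$ takes each value with probability at most $2/M^2$.

**The mixture.** Put $Q=nM$, $h=Q^{1/5}$ and $(U,Y)=\sum_ix_ia_i$. Let $g(U)=Q\log\cosh(U/Q)$ and $\Delta=Y+g(U)\in[0,2Q]$. The integer translates of $\kappa(y)=\max(0,1-|y|)$ sum to 1. Hence some integer $\tau\in[0,2Q]$ has $\mathbb E\,\kappa(\Delta-\tau)\ge1/(3Q)$. Define the three-component mixture

$$c=Q\big(e^{(\Delta-\tau+h)/Q}-1\big)=\tfrac Q2e^{(h-\tau)/Q}\big(e^{(Y+U)/Q}+e^{(Y-U)/Q}\big)-Q.$$

Note that $|c|=\Theta(|\Delta-\tau+h|)$.

Let a monotonic PC with $S$ units compute $F$, where $c^2\le F\le hc^2$. Then $F=\Omega(h^2)$ on the strip $|\Delta-\tau|<1$, and $F=O(h)$ on the strip $|\Delta-\tau+h|<1$. If $S$ exceeds a suitable small constant times $\sqrt h$, we are done. Otherwise, Lemma B.5 with $t=2$ covers the first strip by $O(S^2n^2)$ boxes that miss the second.

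**Boxes cannot separate the strips.** Let $V,V'\subseteq\{0,\dots,Q\}^2$ be the sets of partial sums of one box. Define

$$\Sigma(y)=\sum_{(U,Y)\in V}\ \sum_{(U',Y')\in V'}\kappa\big(Y+Y'+g(U+U')-y\big),$$

so that $\Sigma(\tau-h)=0$. Put $\alpha_U(\lambda)=\sum_{Y:(U,Y)\in V}\mathrm e(\lambda Y)$, and define $\alpha'$ likewise from $V'$. Fourier inversion gives

$$\Sigma(y)=\int\hat\kappa(\lambda)\,\mathrm e(-\lambda y)\,\Psi(\lambda)\,d\lambda,\qquad\Psi(\lambda)=\sum_{U,U'}\alpha_U\alpha'_{U'}\,\mathrm e(\lambda g(U+U')),$$

where $|\hat\kappa(\lambda)|\le\min(1,\lambda^{-2})$. On $[0,2Q]$ we have $g''=\Theta(1/Q)$. Parseval's identity and van der Corput's estimate thus yield

$$|\Psi(\lambda)|\le\|\alpha\|_2\|\alpha'\|_2\,\sup_\omega\Big|\sum_{U=0}^{2Q}\mathrm e(\lambda g(U)+\omega U)\Big|\le\|\alpha\|_2\|\alpha'\|_2\cdot O\big(\sqrt Q\,(|\lambda|^{1/2}+|\lambda|^{-1/2})\big).$$

The integral of $\|\alpha\|_2\|\alpha'\|_2$ over any unit interval is at most $\sqrt{|V||V'|}=O(Q^2)$. We bound $|1-\mathrm e(\lambda h)|$ by $4\sqrt{|\lambda|h}$ when $|\lambda|\le1$, and by 2 otherwise. Summing over unit intervals gives

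$$\Sigma(\tau)=\Sigma(\tau)-\Sigma(\tau-h)=O(h^{1/2}Q^{5/2}).$$

The box contributes at most $(2/M^2)^2\,\Sigma(\tau)$ to $\mathbb E\,\kappa(\Delta-\tau)$. Hence $1/(3Q)=O(S^2n^6h^{1/2}Q^{-3/2})$, and so $S=\Omega(Q^{1/5}/n^3)$. Any fixed $\varepsilon<\delta/10$ proves the claim. □

## C RELATED WORKS

**Separations for squared circuits.** The separation of Loconte et al. [2023] rests on unique disjointness over expander graphs. Cavalar et al. [2025] prove a $2^{\Omega(n)}$ bound for the same function against all monotone arithmetic circuits, and Gonçalves and Zuidberg Dos Martires [2026] transfer it to PCs. Glasser et al. [2019] exhibit Born machines of constant rank whose width grows at least linearly in the number of variables. Wang and Van den Broeck [2025] and Loconte et al. [2025] give separations in the opposite direction. We know of no earlier general simulation of the kind in Theorems 2.1 and 3.1.

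**Distance matrices.** Across one partition of the variables, the squared difference of two positive components is a rescaled matrix $(\alpha_i-\beta_j)^2$. The closest precedent for Lemma B.2 is Hrubeš [2012], who shows that $(i-j)^2$ has logarithmic non-negative rank. His construction proceeds scale by scale, like that of Ben-Tal and Nemirovski [2001]. Generic points admit no such bound [Shitov, 2016]. Our setting allows arbitrary real parameters and requires all partitions along a chain to be handled at once. As a by-product, the distance matrix of the $2^n$ subset products of any $n$ reals has non-negative rank $n^{O(1)}$.

**Differences of circuits.** Dennis [2016] subtracts two monotonic PCs that share a structure, under constraints on their parameters. A shared structure is essential in Corollary 2.2. Arenas et al. [2026] give a small deterministic circuit $c$ with values in $\{0,1\}$ for which $(1-c)^2$ needs monotonic PCs of exponential size.

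**Borrowed techniques.** The repeated use of Dirichlet's theorem follows Frank and Tardos [1987]. Absorbing a signed term into a dominant monotonic one, as in Lemma B.1(ii), is in the spirit of Hrubeš [2019]. Eq. (5) is a hyperbolic form of the Bernstein expansion. Lemma B.5 extends the balanced-product decomposition used by Martens and Medabalimi [2014]. The curvature argument in Appendix B.4 is modeled on regularity estimates for distance measures [Mattila and Sjölin, 1999], and is related to the low-discrepancy matrices of sign rank three of Hatami et al. [2020].
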